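\documentclass[reqno,12pt]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbf E}
\newcommand{\PP}{\mathbf P}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[A converse to Ess\'een's inequality]
{A converse to Ess\'een's inequality and the absolute continuity of weighted sums of independent random variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $X,X_1,X_2,\ldots$ be independent identically distributed random variables, and let $a=(a_k)$ be a square summable sequence. We prove that the suitably centered series $\sum a_kX_k$ has a density for every non-degenerate $X$ for which it converges if and only if the set $\{t:\operatorname{dist}(ta,\mathbf Z^\infty)\le\alpha\}$ has Lebesgue measure $e^{o(\alpha^2)}$ as $\alpha\to\infty$. All these densities are then bounded and continuous. The necessity rests on a converse to Ess\'een's inequality for sums of independent discrete variables, each with finite entropy and an atom of mass at least $2/3$. This converse bounds the number of short intervals needed to carry most of the distribution. We deduce similar criteria for Hausdorff measures and for the local limit theorem.
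\end{abstract}

\keywords{concentration functions, the Littlewood--Offord problem, infinite convolutions, absolute continuity, reverse hypercontractivity}

\subjclass{Primary 60G50; secondary 60E15, 60G30, 28A80}

\maketitle

\section{Introduction}

Let $X,X_1,X_2,\ldots$ be independent copies of a real random variable, and let $a=(a_1,a_2,\ldots)$ be a real sequence with $0<\|a\|^2=\sum a_k^2<\infty$. Finite sums are included by taking $a_k=0$ for $k>n$. We call $X$ \emph{admissible} if it is non-degenerate and $\sum(a_kX_k-b_k)$ converges almost surely for some constants $b_k$. Every non-degenerate $X$ with finite variance is admissible. The distribution of the sum, defined up to a shift, is denoted by $F_a$. If $\PP(X=1)=p=1-\PP(X=0)$, we write $F_{a,p}$.

In the Littlewood--Offord problem one bounds the concentration function
$$Q(F_a,\lambda)=\sup_{x}F_a\{[x,x+\lambda]\}$$
from above in terms of the arithmetic of $a$. A standard measure of this arithmetic is
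$$d(t)=\operatorname{dist}(ta,\mathbf Z^\infty)=\Big(\sum_k\min_{m\in\mathbf Z}|ta_k-m|^2\Big)^{1/2}.$$
We study the converse question: if $d(t)$ is often small, must \emph{most} of the distribution of the sum lie in a small set? We show that it must when $X$ is a sufficiently biased coin. As a result, we determine exactly which sequences $a$ make $F_a$ absolutely continuous for all admissible $X$.

The letters $c$ and $C$ denote positive absolute constants, not always the same. The relation $A\ll B$ means $A\le CB$, and $A\asymp B$ means $A\ll B\ll A$. Products and powers of measures are convolutions, $E_x$ is the unit mass at $x$, and $E=E_0$. A distribution is called singular if it is carried by a Lebesgue null set. We put $\|a\|_\infty=\max|a_k|$, $\widetilde X=X_1-X_2$ and
$$w(p)=p\log\frac1p,\qquad \psi(t)=\sum_k(1-\cos a_kt),\qquad
J(\beta,\lambda)=\lambda\int_0^{1/\lambda}e^{-\beta d(t)^2}\,dt.$$
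Note that
\begin{equation}\label{psid}
8\,d(t)^2\le\psi(2\pi t)\le20\,d(t)^2 .
\end{equation}

For every distribution $F$, with characteristic function $\widehat F$, Ess\'een's inequalities \cite{Es} state that
\begin{equation}\label{ess}
\lambda\int_0^{1/\lambda}|\widehat F(t)|^2\,dt\ll Q(F,\lambda)\ll\lambda\int_0^{1/\lambda}|\widehat F(t)|\,dt .
\end{equation}
If $\widehat F\ge0$, the upper bound has the exact order (\cite[Chapter II, Lemma 1.5]{AZ}):
\begin{equation}\label{pos}
Q(F,\lambda)\asymp\lambda\int_0^{1/\lambda}\widehat F(t)\,dt .
\end{equation}
Eliseeva and Zaitsev \cite{EZ} used \eqref{pos} to sharpen the bounds of Friedland and Sodin \cite{FS} and of Rudelson and Vershynin \cite{RV}. One of their results is the following.

\begin{proposition}\label{pEZ}
Let $a\in\mathbf R^n$ and $D\ge1/(2\|a\|_\infty)$, and suppose that $d(t)\ge\alpha$ for $1/(2\|a\|_\infty)\le t\le D$. Then, with $M=\E\min\{\widetilde X^2,1\}$,
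$$Q(F_a,1/D)\ll\frac1{\|a\|D\sqrt M}+\exp(-c\,\alpha^2M).$$
\end{proposition}

Their proof compares $F_a$ with the infinitely divisible laws whose characteristic functions are $e^{-\beta\psi}$. This comparison needs no assumption on $d$, and it was developed further in \cite{EZ2} and \cite{GZ}. We use it in the following form, whose short proof is recalled in Section~2.

\begin{proposition}\label{pup}
Let $X$ be admissible, $\tau,\lambda>0$ and $q=\PP(|\widetilde X|\ge\tau)$. Then
$$Q(F_a,\tau\lambda)\ll J(4q,\lambda).$$
\end{proposition}

The lower bound in \eqref{ess} is only a weak converse to such estimates. It produces one heavy interval, which may carry a negligible part of the distribution. In particular, it cannot distinguish an unbounded density from a singular distribution. The problem of making this distinction goes back to the theorem of Jessen and Wintner \cite{JW}.

\begin{proposition}\label{pJW}
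The distribution of an almost surely convergent series of independent discrete random variables is either absolutely continuous or singular.
\end{proposition}

The classical tests for singularity use either the failure of $\widehat F$ to vanish at infinity (Erd\H os \cite{Er}) or a shortage of entropy (Garsia \cite{Ga}). On the other side, the condition $\psi(t)/\log t\to\infty$ of Hartman and Wintner \cite{HW} gives smooth densities. Knopova and Schilling \cite{KS} considered a rearranged form of this condition, which governs the integrability of $e^{-\beta\psi}$. Reich \cite{Re} studied weights that give a density for a whole class of summands, and found a sufficient condition on the sizes of the $a_k$. We know of no earlier condition that is both necessary and sufficient.

For $0<\eps\le1/2$, let $N(F,\lambda,\eps)$ be the least number of closed intervals of length $\lambda$ whose union has $F$-measure at least $1-\eps$. Clearly $1/N(F,\lambda,\eps)\le2Q(F,\lambda)$, so \eqref{ess} bounds $1/N$ from above. Our first main result bounds it from below.

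\begin{theorem}\label{th1}
Let $F$ be the distribution of a finite sum, or of an almost surely convergent series, of independent discrete random variables $Y_k$. Suppose that each $Y_k$ has finite entropy and an atom of mass at least $2/3$. Let $Y_k'$ be an independent copy of $Y_k$, let $\ell_k(y)=-\log\PP(Y_k=y)$, and put
\begin{equation}\label{Psi}
\Psi(t)=\sum_k\E\,\Big[\ell_k(Y_k)\big(1-\cos t(Y_k-Y_k')\big)\Big].
\end{equation}
Then, for all $\lambda>0$ and $0<\eps\le1/2$,
\begin{equation}\label{main}
\frac1{N(F,\lambda,\eps)}\ge\lambda\int_0^{1/\lambda}\exp\Big(-\frac C\eps\big(1+\Psi(t)\big)\Big)\,dt .
\end{equation}
\end{theorem}

The constant does not depend on the number of summands, and the right-hand side of \eqref{main} may be arbitrarily small. For weighted sums the theorem takes the following form.

\begin{corollary}\label{c1}
Let $0<p\le1/3$, $0<\eps\le1/2$ and $\lambda,\tau>0$. Then
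\begin{equation}\label{coin}
\frac1{N(F_{a,p},\lambda,\eps)}\ge e^{-C/\eps}\,J\big(Cw(p)/\eps,\lambda\big).
\end{equation}
Consequently, if $X$ is admissible and $\PP(|\widetilde X|\ge\tau)\ge Cw(p)/\eps$, then
\begin{equation}\label{comp}
N(F_{a,p},\lambda,\eps)\le\frac{e^{C/\eps}}{Q(F_a,\tau\lambda)}\,.
\end{equation}
\end{corollary}

Thus a single interval of probability $Q$, for any one law of $X$, forces most of the mass of a sufficiently biased Bernoulli sum into $O(1/Q)$ intervals. Letting $\lambda\to0$ in \eqref{main}, we obtain a test for singularity.

\begin{corollary}\label{c2}
There is an absolute constant $C$ such that, under the conditions of Theorem~$\ref{th1}$, the distribution $F$ is singular whenever $\int_0^\infty e^{-C\Psi(t)}\,dt=\infty$.
\end{corollary}

For comparison, let $\Psi_0$ be the sum \eqref{Psi} without the factors $\ell_k$. Then $|\widehat F|^2\le e^{-\Psi_0}$, so $F$ has a density whenever $\int_0^\infty e^{-\Psi_0(t)}dt<\infty$. For some L\'evy processes the two tests meet.

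\begin{corollary}\label{c3}
Let $F_s$, $s>0$, be the distributions of a real L\'evy process without Gaussian component. Suppose that its L\'evy measure is $\sum m_kE_{a_k}$, where $\inf m_k>0$. Then $F_s$ is absolutely continuous for all $s>0$ if and only if $\widehat F_s$ is integrable for all $s>0$. The same equivalence holds with ``some'' in place of ``all''.
\end{corollary}

The gamma process shows that a restriction on the L\'evy measure is needed here.

We turn to the second main result. Writing $\operatorname{mes}$ for Lebesgue measure, put
$$\theta(a)=\limsup_{\alpha\to\infty}\ \alpha^{-2}\log\operatorname{mes}\{t>0:d(t)\le\alpha\}\in[0,\infty].$$
By Fubini's theorem, the integral $\int_0^\infty e^{-\beta d(t)^2}dt$ converges for $\beta>\theta(a)$ and diverges for $\beta<\theta(a)$.

\begin{theorem}\label{th2}
The following statements are equivalent:
\begin{itemize}
\item[(i)] $F_a$ is absolutely continuous for every admissible $X$;
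\item[(ii)] $F_{a,p}$ is absolutely continuous for a sequence of values $p\to0$;
\item[(iii)] $F_a$ has a bounded continuous density for every admissible $X$;
\item[(iv)] $\theta(a)=0$.
\end{itemize}
More precisely:
\begin{itemize}
\item[(a)] If $X$ is admissible and $4\,\PP(\widetilde X\ne0)>\theta(a)$, then $\widehat F_a$ is integrable.
\item[(b)] If $0<p\le1/3$ and $p\log(1/p)<c\,\theta(a)$, then $F_{a,p}$ is singular. If each non-zero value among the $a_k$ occurs at least $1/p$ times, the factor $\log(1/p)$ may be omitted.
\end{itemize}
\end{theorem}

Part (a) follows from the argument of \cite{EZ}. The new part is (b), which gives the necessity of (iv). For an individual coin with $p$ between the thresholds in (a) and (b), the theorem gives no answer.

The logarithm in (b) cannot be removed in general, and hence neither can the factors $\ell_k$ in \eqref{Psi}. Indeed, let $a_k=\rho^k$ with $0<\rho<1$. For $t\ge1$ we have $d(t)^2\le\log t/(4\log(1/\rho))+(1-\rho^2)^{-1}$, so $\theta(a)\ge4\log(1/\rho)$. Shmerkin \cite{Sh1} proved that, for $\rho$ outside a set of Hausdorff dimension zero, $F_{a,p}$ is absolutely continuous whenever $w(p)+w(1-p)>\log(1/\rho)$. So for every $p\le1/3$ there are absolutely continuous examples with $\theta(a)\ge4p\log(1/p)$.

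Two further examples use the inequality
\begin{equation}\label{dyad}
\int_0^\infty e^{-\beta d(t)^2}\,dt\ge e^{-2\beta\|a\|^2}\sum_{m\ge0}e^{-2\beta d(2^m)^2},
\end{equation}
which holds because $d(2^m+u)\le d(2^m)+\|a\|$ for $0\le u\le1$. For $a_k=2^{-k}$ it gives $\theta(a)=\infty$, although $F_{a,1/2}$ is uniform. Hence $2/3$ cannot be replaced by $1/2$ in Theorem~\ref{th1}.

Next, let each number $2^{-m}$, $m\ge1$, occur $\lceil\log(m+1)\rceil$ times in $a$. Then $d(2^m)^2\ll\log(m+2)$, and $\theta(a)>0$ by \eqref{dyad}. Multiply these weights by independent variables uniform on $[1,2]$. Each weight with $2^{-m}t\ge1$ now contributes to $\E\,e^{-\beta d(t)^2}$ a factor bounded away from $1$. This expectation therefore decays faster than any power of $t$, and $\theta=0$ almost surely. So condition (iv) depends on the arithmetic of the weights as well as on their sizes.

Lebesgue measure may be replaced by a Hausdorff measure $\mathcal H^h$. Here $h$ is continuous and increasing, with $h(0)=0$. We write $\dim F$ for the infimum of the Hausdorff dimensions of Borel sets of positive $F$-measure.

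\begin{corollary}\label{c4}
The following statements are equivalent:
\begin{itemize}
\item[(i)] for every admissible $X$, $F_a$ vanishes on the $\mathcal H^h$-null sets;
\item[(ii)] for every admissible $X$, $Q(F_a,\lambda)=O(h(\lambda))$ as $\lambda\to0$;
\item[(iii)] for every $\beta>0$, $J(\beta,\lambda)=O(h(\lambda))$ as $\lambda\to0$.
\end{itemize}
In particular, with the infimum taken over admissible $X$,
$$\inf_X\dim F_a=\lim_{\beta\to0}\ \liminf_{\lambda\to0}\frac{\log J(\beta,\lambda)}{\log\lambda}\,.$$
\end{corollary}

For integer weights we obtain a criterion for the local limit theorem. It is an averaged form of the hypothesis of Proposition~\ref{pEZ}.

\begin{corollary}\label{c5}
Let $a=a^{(n)}\in\mathbf Z^n$, and let $\|a\|_\infty/\|a\|\to0$ as $n\to\infty$. Let $\mathcal X$ be the class of non-degenerate integer-valued $X$ with finite variance and maximal span $1$. Denote by $\varphi_n$ the normal density with the mean and variance of $S_n=\sum a_kX_k$. The following statements are equivalent:
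\begin{itemize}
\item[(i)] $\sum_{j\in\mathbf Z}|\PP(S_n=j)-\varphi_n(j)|\to0$ for every $X\in\mathcal X$;
\item[(ii)] $\|a\|\sup_{j\in\mathbf Z}|\PP(S_n=j)-\varphi_n(j)|\to0$ for every $X\in\mathcal X$;
\item[(iii)] $\|a\|\int_{1/(2\|a\|_\infty)}^{1/2}e^{-\beta d(t)^2}\,dt\to0$ for every $\beta>0$.
\end{itemize}
\end{corollary}

If the summands may have different laws, only the sizes of the weights matter. Put $\sigma(t)=t^2\sum_{|a_k|\le1/t}a_k^2$. Reich's sufficient condition \cite{Re} amounts to the convergence of $\int_1^\infty e^{-\beta\sigma(t)}dt$ for all $\beta>0$. The exact condition has $dt/t$ in place of $dt$.

\begin{corollary}\label{c6}
The series $\sum a_kZ_k$ has a density for every uniformly bounded sequence of independent $Z_k$ with $\E Z_k=0$ and $\inf\E Z_k^2>0$ if and only if
$$\int_1^\infty e^{-\beta\sigma(t)}\,\frac{dt}t<\infty\quad\hbox{for all }\beta>0 .$$
\end{corollary}

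Finally, Corollary~\ref{c1} turns results on Hausdorff dimension into bounds valid for every interval. We use the following theorem of Varj\'u \cite{Va}, in the form extended to biased coins by Rapaport and Varj\'u \cite[Appendix A]{RaV}.

\begin{proposition}\label{pV}
Let $a_k=\rho^k$, where $\rho\in(0,1)$ is transcendental. If $w(p)+w(1-p)\ge\log(1/\rho)$, then $\dim F_{a,p}=1$.
\end{proposition}

\begin{corollary}\label{c7}
Let $a_k=\rho^k$, where $\rho\in(0,1)$ is transcendental. If $X$ is admissible and $\log(1/\rho)\le c\,\PP(\widetilde X\ne0)$, then $Q(F_a,\lambda)=O(\lambda^s)$ as $\lambda\to0$, for every $s<1$.
\end{corollary}

In particular, this holds for the classical Bernoulli convolution at every transcendental parameter in a fixed interval $(\rho_0,1)$. Shmerkin \cite{Sh2} obtained the same conclusion for $\rho\in(1/2,1)$ outside an exceptional set of dimension zero.

The proof of Theorem~\ref{th1} adds to the sum an independent noise for which a reverse hypercontractive inequality holds. Such inequalities and their tensorization go back to Borell \cite{Bo}; see also Mossel, Oleszkiewicz and Sen \cite{MOS}. Liu, van Handel and Verd\'u \cite{LHV} used them in coding theory to pass from rare events to typical ones, and we use them for the same purpose. Here the noise has to be additive, so that it preserves Lebesgue measure, and its size has to be of the order of the entropy.

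Related comparisons of typical and maximal probabilities are known for binary linear codes, through Samorodnitsky's inequality \cite{Sa}. For Brownian motion on flat tori they follow, with logarithmic losses in the dimension, from \cite{DR} and \cite{RS}.

\section{Proofs}

We write $\E_\xi$ for the expectation over $\xi$ with the other variables fixed. A pair of independent random variables $(\xi,\eta)$ will be called \emph{regular} if
\begin{equation}\label{reg}
\E_\xi\log\E_\eta\,g(\xi+\eta)\ge2\log\E\sqrt{g(\xi+\eta)}
\end{equation}
for every Borel function $g$ with $0<\inf g\le\sup g<\infty$. If $(\xi,\eta)$ is regular, so is $(x\xi,x\eta)$ for every real $x$. Three lemmas precede the proof of Theorem~\ref{th1}.

\begin{lemma}\label{l1}
Let $0<p\le10^{-4}$ and $\gamma=64\,w(p)$. Let $\PP(\xi=1)=p=1-\PP(\xi=0)$. Let $\eta$ be independent of $\xi$, with $\PP(\eta=j)$ proportional to $(\gamma/(1-\gamma))^{|j|}$ for $j\in\mathbf Z$. Then $(\xi,\eta)$ is regular, $\PP(\eta\ne0)=2\gamma$, and
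\begin{equation}\label{chf}
|\E\,e^{it(\xi+\eta)}|\ge\exp\big(-Cw(p)(1-\cos t)\big).
\end{equation}
\end{lemma}

\emph{Proof.} We have $\gamma\le1/4$ and $\PP(\eta\ge1)=\PP(\eta\le-1)=\gamma$. Inequality \eqref{chf} follows from the formulas
$$|\E\,e^{it\xi}|^2=1-2p(1-p)(1-\cos t),\qquad
\E\,e^{it\eta}=\Big(1+\frac{2\gamma(1-\gamma)}{(1-2\gamma)^2}(1-\cos t)\Big)^{-1}.$$

The laws of $\eta$ and $\eta+1$ have the same conditional distribution on $\{j\le0\}$, and also on $\{j\ge1\}$. Both sides of \eqref{reg} change equally when $g$ is multiplied by a constant. So we may assume that the means of $g$ under these two conditional distributions are $1$ and $x^2$, where $x>0$. Put
$$m_0=1-\gamma+\gamma x,\qquad m_1=\gamma+(1-\gamma)x,\qquad v=\gamma(1-\gamma)(x-1)^2 .$$
For $i=0,1$ we have $u_i:=\E\,g(\eta+i)=m_i^2+v$. By Jensen's inequality, $\E\sqrt{g(\eta+i)}\le m_i$.

Let $y=m_1/m_0$. Since $u_1\ge m_1^2$ and $\log(u_0/m_0^2)\ge v/u_0$, the left-hand side of \eqref{reg} is at least
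$$2\log m_0+(1-p)\,v/u_0+2p\log y .$$
The right-hand side is at most
$$2\log\big((1-p)m_0+pm_1\big)\le2\log m_0+2p(y-1).$$
As $u_0\le1+\gamma x^2$, it suffices to prove that
\begin{equation}\label{two}
\frac{\gamma(x-1)^2}{2(1+\gamma x^2)}\ge4p\,\phi(y),\qquad\hbox{where }\ \phi(y)=y-1-\log y .
\end{equation}
The number $y$ lies between $1$ and $x$, and $\gamma\le y\le1/\gamma$. There are three cases.
\begin{itemize}
\item If $x\le1/2$, the left-hand side of \eqref{two} is at least $\gamma/16$, and $\phi(y)\le\log(1/\gamma)\le\log(1/p)$.
\item If $1/2\le x\le\gamma^{-1/2}$, it is at least $\gamma(x-1)^2/4$, and $\phi(y)\le\phi(x)\le(x-1)^2/x\le2(x-1)^2$.
\item If $x\ge\gamma^{-1/2}$, then $x\ge2$, so it is at least $1/16$, and $\phi(y)\le1/\gamma$.
\end{itemize}
In each case \eqref{two} follows from $\gamma=64p\log(1/p)\ge64p$. $\square$

\begin{lemma}\label{l2}
If $(\xi_1,\eta_1)$ and $(\xi_2,\eta_2)$ are independent regular pairs, then $(\xi_1+\xi_2,\eta_1+\eta_2)$ is regular.
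\end{lemma}

\emph{Proof.} Put $\zeta_i=\xi_i+\eta_i$ and
$\Phi=\Phi(\xi_1,\zeta_2)=\big(\E_{\eta_1}g(\xi_1+\eta_1+\zeta_2)\big)^{1/2}$. The regularity of the second pair, applied for fixed $\xi_1$, gives
$$\E_{\xi_1,\xi_2}\log\E_{\eta_1,\eta_2}\,g(\zeta_1+\zeta_2)\ge2\,\E_{\xi_1}\log\E_{\zeta_2}\Phi .$$
By Jensen's inequality,
$$\E_{\zeta_2}\exp\Big(\E_{\xi_1}\log\frac{\Phi}{\E_{\zeta_2}\Phi}\Big)\le\E_{\zeta_2}\E_{\xi_1}\frac{\Phi}{\E_{\zeta_2}\Phi}=1,$$
that is, $\E_{\xi_1}\log\E_{\zeta_2}\Phi\ge\log\E_{\zeta_2}\exp(\E_{\xi_1}\log\Phi)$. Finally, the regularity of the first pair gives $\exp(\E_{\xi_1}\log\Phi)\ge\E_{\zeta_1}\sqrt{g(\zeta_1+\zeta_2)}$. $\square$

\begin{lemma}\label{l3}
Let $Y$ be discrete, with finite entropy and $\PP(Y=0)\ge2/3$. Let $\Psi_Y$ be the corresponding term of \eqref{Psi}. There are at most countably many real numbers $x_j$ and independent Bernoulli variables $\xi_j$, with parameters $p_j\le10^{-4}$, such that
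$$\sum_jw(p_j)<\infty,\qquad\sum_jw(p_j)(1-\cos x_jt)\ll\Psi_Y(t),$$
and $\sum x_j\xi_j$ is distributed as $Y+Z$ for some $Z$ independent of $Y$.
\end{lemma}

\emph{Proof.} For the atoms $y\ne0$ of $Y$ put $u(y)=\PP(Y=y)/\PP(Y=0)$, and let $U=\sum u(y)E_y$. The law of $Y$ is proportional to $E+U$, and the total mass $u$ of $U$ is at most $1/2$. For each word $\omega=(y_1,\ldots,y_l)$ of length $l\ge1$ in these atoms, put
$$u_\omega=u(y_1)\cdots u(y_l),\qquad s_\omega=y_1+\cdots+y_l,\qquad m_\omega=u_\omega/L,\qquad L=10^4 .$$
Consider the finite measures
$$\Lambda=\sum_{l\ge1}\frac{U^l}l,\qquad\Lambda'=L\sum_\omega\sum_{r\ge1}\frac{m_\omega^r}r\,E_{rs_\omega}.$$
The terms with $r=1$ show that $\Lambda'\ge\Lambda$. Therefore
$$\exp(\Lambda')=(E+U)\,(E-U^2)^{-1}\exp(\Lambda'-\Lambda)$$
is the convolution of $E+U$ with a finite non-negative measure. On the other hand, the identity $(1-z)^{-1}=\prod_{i\ge0}(1+z^{2^i})$ gives
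$$\exp(\Lambda')=\prod_\omega\prod_{i\ge0}\big(E+m_\omega^{2^i}E_{2^is_\omega}\big)^L .$$
After normalization this is the law of a sum $\sum x_j\xi_j$. Each pair $(\omega,i)$ contributes $L$ terms, with $x_j=2^is_\omega$ and $p_j\le m_\omega^{2^i}\le10^{-4}$.

The function $w$ increases on $(0,1/e)$, and $u_\omega\le1/2$. Also,
$$\sum_{i\ge0}4^iw(m_\omega^{2^i})\ll w(m_\omega)\ll w(u_\omega).$$
Put $H=\sum_yw(u(y))$, which is finite. Then
$$\sum_jw(p_j)\ll\sum_\omega w(u_\omega)=H\sum_{l\ge1}l\,u^{l-1}<\infty .$$
Next we use the inequality $1-\cos(z_1+\cdots+z_l)\le l\sum_i(1-\cos z_i)$, first for the multiples $2^is_\omega$ and then for $s_\omega$. With
$$T_0=\sum_yu(y)(1-\cos ty),\qquad T_1=\sum_yw(u(y))(1-\cos ty),$$
we obtain
\begin{align*}
\sum_jw(p_j)(1-\cos x_jt)&\ll\sum_\omega w(u_\omega)(1-\cos s_\omega t)\\
&\le T_1\sum_{l\ge1}l^2u^{l-1}+HT_0\sum_{l\ge2}l^2(l-1)u^{l-2}\ll T_1+HT_0 .
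\end{align*}
Let $\ell(y)=-\log\PP(Y=y)$. Since $w(u(y))\le\frac32\PP(Y=y)\ell(y)$,
$$T_1+HT_0\ll\E\big[\ell(Y)(1-\cos tY)\big]+\E\big[\ell(Y)(1-\cos tY')\big].$$
Restricting the expectation in \eqref{Psi} to $\{Y'=0\}$ shows that the first term is at most $\frac32\Psi_Y(t)$. The second is at most $5\Psi_Y(t)$, because
$1-\cos tY'\le2(1-\cos t(Y-Y'))+2(1-\cos tY)$. $\square$
\medskip

\emph{Proof of Theorem\/ $\ref{th1}$.} By scaling we may take $\lambda=1$. Suppose first that the sum $S=\sum Y_k$ is finite. Shifts change neither side of \eqref{main}, so we may assume that $\PP(Y_k=0)\ge2/3$.

Apply Lemma~\ref{l3} to each $Y_k$ and add the resulting Bernoulli sums, taken independent. This gives a sum $\xi=\sum x_j\xi_j$ distributed as $S+Z$, with $Z$ independent of $S$. Attach to each $\xi_j$ the variable $\eta_j$ of Lemma~\ref{l1}, independently, and put $\eta=\sum x_j\eta_j$. Since $\sum w(p_j)<\infty$, almost surely only finitely many $\xi_j$ and $\eta_j$ are non-zero. Lemmas~\ref{l1} and~\ref{l2} and dominated convergence show that $(\xi,\eta)$ is regular.

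Let $R$ be the convolution of the laws of $Z$ and $\eta$. Then $G=FR$ is the law of $\xi+\eta$. By \eqref{chf} and Lemma~\ref{l3},
\begin{equation}\label{Ghat}
|\widehat G(t)|\ge e^{-C\Psi(t)} .
\end{equation}
By Jensen's inequality, moving the expectation over $Z$ inside the logarithm can only increase the left-hand side of \eqref{reg}. Hence
$$\int\log\Big(\int g(x+y)\,R\{dy\}\Big)F\{dx\}\ge2\log\int\sqrt g\,dG .$$
Let $B$ be a Borel set with $G\{B\}>0$, and put $f(x)=R\{B-x\}\le1$. Taking $g=\mathbf 1_B+1/n$ and letting $n\to\infty$, we get
\begin{equation}\label{set}
\int\log\frac1{f(x)}\,F\{dx\}\le2\log\frac1{G\{B\}}\,.
\end{equation}

Write $N=N(F,1,\eps)$ and $I_j=[j,j+1)$ for $j\in\mathbf Z$. Let $A$ be the union of those $I_j$ for which $F\{I_j\}\le1/N$. There are fewer than $N$ other intervals, so $F\{A\}>\eps$ by the definition of $N$. Let $F_A$ be the conditional distribution of $F$ on $A$.

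Suppose that $B$ is a union of $b$ of the intervals $I_j$. Every translate of $B$ meets at most $2b$ of them, so $\sum_j\sup_{I_j}f\le2b$. The integrand in \eqref{set} is non-negative, and Jensen's inequality gives
$$G\{B\}^{2/\eps}\le\exp\Big(\int\log f\,dF_A\Big)\le\int f\,dF_A\le\frac{2b}{\eps N}\,.$$
Thus, with $\delta=2/(\eps N)$,
\begin{equation}\label{weak}
G\{B\}\le(\delta b)^{\eps/2}.
\end{equation}

Put $g_j=G\{I_j\}$. For $s\ge1$, at most $1/(\delta s)$ indices satisfy $g_j>\delta s$. By \eqref{weak}, the sum of these $g_j$ is at most $s^{-\eps/2}$. With $r=\lceil4/\eps\rceil$, it follows that
$$\sum_jg_j\,(g_j/\delta)^{1/r}\le1+\int_1^\infty v^{-r\eps/2}\,dv\le2 .$$
By Young's inequality on $\mathbf Z$, the $(r+1)$-fold convolution of the sequence $(g_j)$ is bounded by
$$\Big(\sum_jg_j^{1+1/r}\Big)^r\le2^r\delta .$$
If a sum of $r+1$ numbers lies in a given closed interval of length $1$, the sum of their integer parts takes one of at most $r+2$ values. Hence $Q(G^{r+1},1)\le(r+2)\,2^r\delta$. Now \eqref{Ghat} and the lower bound in \eqref{ess} yield
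$$\int_0^1e^{-C(2r+2)\Psi(t)}\,dt\ll Q(G^{r+1},1)\le\frac{(r+2)\,2^{r+1}}{\eps N}\,.$$
Since $r\le5/\eps$, this proves \eqref{main} for finite sums.

For an infinite series, choose $n$ such that $\PP(|\sum_{k>n}Y_k|>1)\le\eps/2$, and let $F^{(n)}$ be the law of the $n$th partial sum. Then $N(F,1,\eps)\le3N(F^{(n)},1,\eps/2)$. The function \eqref{Psi} of the partial sum does not exceed $\Psi$, so the result follows from the finite case. $\square$
\medskip

We record the size of \eqref{Psi} for the summands used below. Let $\zeta$ be Bernoulli, binomial or Poisson, with mean at most $\mu$, where $\mu\le1/3$. Then $\PP(\zeta=0)\ge2/3$ and $\E\,\zeta^2\ll\mu$. For $j\ge1$ we have $\PP(\zeta=j)\le\mu^j$, so $w(\PP(\zeta=j))\le j\mu^j\log(1/\mu)$. Since $1-\cos jz\le j^2(1-\cos z)$, the term of \eqref{Psi} corresponding to $x\zeta$ satisfies
\begin{equation}\label{cost}
\Psi_{x\zeta}(t)\ll\Big(\mu+\sum_{j\ge1}j^3\mu^j\log\frac1\mu\Big)(1-\cos xt)\ll w(\mu)(1-\cos xt).
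\end{equation}

\emph{Proof of Proposition\/ $\ref{pup}$ and Corollary\/ $\ref{c1}$.} Let $H_\beta$ be the distribution with characteristic function $e^{-\beta\psi}$. We have $Q(H_\beta,\lambda)\asymp Q(H_\beta,\lambda/(2\pi))$, so \eqref{psid} and \eqref{pos} give
\begin{equation}\label{HJ}
J(20\beta,\lambda)\ll Q(H_\beta,\lambda)\asymp\lambda\int_0^{1/\lambda}e^{-\beta\psi(t)}\,dt\ll J(8\beta,\lambda).
\end{equation}
We may assume that $q>0$. Let $W$ be distributed as $|\widetilde X|$ conditioned on $|\widetilde X|\ge\tau$. As in \cite{EZ}, the bound $|z|\le\exp(-(1-|z|^2)/2)$ and Jensen's inequality give
\begin{equation}\label{jen}
|\widehat F_a(t)|\le\exp\big(-\tfrac12\E\,\psi(t\widetilde X)\big)\le\E\exp\big(-\tfrac q2\psi(tW)\big).
\end{equation}
Therefore, by \eqref{ess} and \eqref{HJ},
$$Q(F_a,\tau\lambda)\ll\E\,Q(H_{q/2},\tau\lambda/W)\le Q(H_{q/2},\lambda)\ll J(4q,\lambda).$$
This is Proposition~\ref{pup}.

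For $F_{a,p}$, inequality \eqref{cost} gives $\Psi\ll w(p)\psi$. So \eqref{coin} follows from \eqref{main} and \eqref{HJ}. Since $J$ is non-increasing in $\beta$, inequality \eqref{comp} follows from \eqref{coin} and Proposition~\ref{pup}. $\square$
\medskip

\emph{Proof of Corollary\/ $\ref{c2}$.} We first note a fact that holds for any distribution $F$:
\begin{equation}\label{null}
\liminf_{\lambda\to0}h(\lambda)N(F,\lambda,1/2)=0\ \Longrightarrow\ F\hbox{ charges an $\mathcal H^h$-null set}.
\end{equation}
Indeed, choose $\lambda_j\to0$ with $h(\lambda_j)N(F,\lambda_j,1/2)\le2^{-j}$, and let $B_j$ be the corresponding unions of intervals. The set $\limsup B_j$ is $\mathcal H^h$-null and has $F$-measure at least $1/2$.

Under the hypothesis of the corollary, \eqref{main} gives $\lambda N(F,\lambda,1/2)\to0$. By \eqref{null} with $h(\lambda)=\lambda$, the distribution $F$ is not absolutely continuous. By Proposition~\ref{pJW}, it is singular. $\square$
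\medskip

\emph{Proof of Corollary\/ $\ref{c3}$.} An integrable characteristic function always gives a density. Conversely, suppose that $F_s$ is absolutely continuous. Only finitely many $|a_k|$ exceed $1$, so $\sum m_ka_k^2<\infty$. Up to a shift, $F_s$ is the law of $\sum a_k(\zeta_k-sm_k)$, where the $\zeta_k$ are independent Poisson variables with means $sm_k$.

Put $\mu=\min\{s\inf m_k,1/3\}$. Split each $\zeta_k$ into at most $2sm_k/\mu$ independent Poisson variables with means at most $\mu$. By \eqref{cost}, the resulting series has
$$\Psi(t)\ll s\log(1/\mu)\sum_km_k(1-\cos a_kt).$$
Corollary~\ref{c2} shows that $\widehat F_{s'}$ is integrable for all $s'\ge Cs\log(1/\mu)$. This bound tends to zero with $s$, and both equivalences follow. $\square$
\medskip

\emph{Proof of Theorem\/ $\ref{th2}$.} For (a), choose $\tau>0$ such that $q=\PP(|\widetilde X|\ge\tau)$ satisfies $4q>\theta(a)$. By \eqref{jen} and \eqref{psid},
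$$\int_0^\infty|\widehat F_a(t)|\,dt\le\frac{2\pi}\tau\int_0^\infty e^{-4q\,d(t)^2}\,dt<\infty .$$

For (b), inequalities \eqref{cost} and \eqref{psid} give $\Psi(2\pi t)\ll w(p)\,d(t)^2$. If $w(p)<c\,\theta(a)$, the integral in Corollary~\ref{c2} diverges, and $F_{a,p}$ is singular.

Suppose now that each non-zero weight occurs at least $1/p$ times. A weight that occurs $n$ times can be divided among at most $7pn$ blocks of size at most $\lfloor1/(3p)\rfloor$. Treat each block as one summand. It is a multiple of a binomial variable with mean at most $1/3$. Then \eqref{cost} with $\mu=1/3$ gives $\Psi\ll p\,\psi$, and the condition $p<c\,\theta(a)$ suffices.

Part (a) shows that (iv) implies (iii). The implications (iii)$\Rightarrow$(i)$\Rightarrow$(ii) are immediate. By (b), statement (ii) implies $\theta(a)\ll w(p)$ for arbitrarily small $p$, which is (iv). $\square$
\medskip

\emph{Proof of Corollary\/ $\ref{c4}$.} Suppose that $p\le1/3$ and that $F_{a,p}$ vanishes on the $\mathcal H^h$-null sets. By \eqref{null} and \eqref{coin},
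\begin{equation}\label{gauge}
J(Cw(p),\lambda)=O(h(\lambda)),\qquad\lambda\to0 .
\end{equation}
Letting $p\to0$, we see that (i) implies (iii). Proposition~\ref{pup} and the inequality $Q(F_a,\lambda)\le(1+1/\tau)Q(F_a,\tau\lambda)$ show that (iii) implies (ii). If (ii) holds, then $F_a$ is bounded by a multiple of $\mathcal H^h$, which gives (i). The formula for the dimension follows by taking $h(\lambda)=\lambda^s$, $s>0$. $\square$
\medskip

\emph{Proof of Corollary\/ $\ref{c5}$.} Write $T=[1/(2\|a\|_\infty),1/2]$. Assume (iii), and let $X\in\mathcal X$. For some $\beta>0$ we have $|\E\,e^{2\pi isX}|\le\exp(-\beta\operatorname{dist}(s,\mathbf Z)^2)$ for all $s$. Hence $|\E\,e^{2\pi itS_n}|\le e^{-\beta d(t)^2}$. In the formula
$$\PP(S_n=j)=\int_{-1/2}^{1/2}e^{-2\pi ijt}\,\E\,e^{2\pi itS_n}\,dt,$$
the range $|t|\in T$ therefore contributes $o(1/\|a\|)$. On the remaining range, $d(t)=|t|\,\|a\|$. After the substitution $t=u/\|a\|$, Lindeberg's theorem and dominated convergence give (ii). Since $\|a\|\to\infty$, statement (i) follows from (ii) by summing over $|j-\E S_n|\le K\|a\|$ and letting $K\to\infty$.

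Assume (i), and fix $\beta>0$. Let $X$ be Bernoulli, with $p\le1/3$ so small that \eqref{coin} gives $J(\beta/2,1)\ll1/N(F_{a,p},1,1/2)$. By (i), $N(F_{a,p},1,1/2)\gg\sqrt p\,\|a\|$ for large $n$. Thus $\|a\|\int_0^1e^{-\beta d(t)^2/2}dt$ stays bounded.

Summation by parts gives $|\sum_j\varphi_n(j)e^{2\pi ijt}|\ll t^{-1}\max\varphi_n$, and this tends to zero uniformly on $T$. By (i), so does $|\E\,e^{2\pi itS_n}|$. Since $p\le1/3$, the latter is at least $e^{-Cd(t)^2}$. Hence $\min_Td\to\infty$. Together with the bound on the integral, this gives (iii). $\square$
\medskip

\emph{Proof of Corollary\/ $\ref{c6}$.} Put $\sigma_m=\sigma(2^m)$. For $2^m\le t\le2^{m+1}$ we have $\sigma_{m+1}/4\le\sigma(t)\le4\sigma_m$. So the stated condition is equivalent to
\begin{equation}\label{sum}
\sum_{m\ge0}e^{-\beta\sigma_m}<\infty\quad\hbox{for all }\beta>0 .
\end{equation}

Suppose that \eqref{sum} fails. Choose $r_k\in[1,2)$ such that every non-zero $a_k'=r_ka_k$ is, up to sign, an integer power of $2$. For the sequence $a'$ we have $d(2^m)^2\le4\sigma_m$, so $\theta(a')>0$ by \eqref{dyad}. Let the $X_k$ be Bernoulli with a small parameter $p$, and put $Z_k=r_k(X_k-p)$. By Theorem~\ref{th2}(b), the series $\sum a_kZ_k$ is singular.

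Suppose that \eqref{sum} holds, and let $F$ be the law of the series. We may assume that $|Z_k|\le1/8$ and $\E Z_k^2\ge v>0$. Fix a Schwartz function $K$ whose Fourier transform equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$, and put $K_m(x)=2^mK(2^mx)$. Let $G_m$ be the law of $2^m\sum_{|a_k|\le2^{-m}}a_kZ_k$, and let $f_m=G_m*(K_1-K_0)$. Scaling and discarding the other summands gives
$$\|F*(K_{m+1}-K_m)\|_{L^1}\le\|f_m\|_{L^1}.$$
The transform of $K_1-K_0$ is supported in $1\le|t|\le4$. On this set $|\widehat G_m(t)|\le e^{-v\sigma_m/3}$, because $1-\cos z\ge z^2/3$ for $|z|\le1$. Hence $\sup|f_m|\ll e^{-v\sigma_m/3}$. Also, $\int x^2|f_m(x)|\,dx\ll1+\sigma_m$. Splitting the integral of $|f_m|$ at $|x|=e^{v\sigma_m/9}$, we find
$$\|f_m\|_{L^1}\ll(1+\sigma_m)\,e^{-2v\sigma_m/9}.$$
By \eqref{sum}, the sequence $F*K_m$ converges in $L^1$. It also converges weakly to $F$, so $F$ has a density. $\square$
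\medskip

\emph{Proof of Corollary\/ $\ref{c7}$.} If $c$ is small, there is $p\le1/3$ with $w(p)=\log(1/\rho)$. By Proposition~\ref{pV}, $F_{a,p}$ vanishes on Borel sets of dimension less than $1$. So \eqref{gauge} holds with $h(\lambda)=\lambda^s$ for every $s\in(0,1)$. Choose $\tau>0$ with $q=\PP(|\widetilde X|\ge\tau)\ge\PP(\widetilde X\ne0)/2$. If $c$ is small enough, then $4q\ge Cw(p)$, where $C$ is the constant in \eqref{gauge}. Proposition~\ref{pup} now gives $Q(F_a,\tau\lambda)=O(\lambda^s)$. $\square$

\begin{thebibliography}{99}

\bibitem{AZ} T. V. Arak and A. Yu. Zaitsev, \emph{Uniform limit theorems for sums of independent random variables}, Proc. Steklov Inst. Math. \textbf{174} (1988).

\bibitem{Bo} C. Borell, \emph{Positivity improving operators and hypercontractivity}, Math. Z. \textbf{180} (1982), 225--234.

\bibitem{DR} D. Dadush and O. Regev, \emph{Towards strong reverse Minkowski-type inequalities for lattices}, Proc. 57th IEEE Symposium on Foundations of Computer Science (2016).

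\bibitem{EZ} Yu. S. Eliseeva and A. Yu. Zaitsev, \emph{Estimates for the concentration functions of weighted sums of independent random variables}, arXiv:1203.5520.

\bibitem{EZ2} Yu. S. Eliseeva and A. Yu. Zaitsev, \emph{On the Littlewood--Offord problem}, arXiv:1411.6872.

\bibitem{Er} P. Erd\H os, \emph{On a family of symmetric Bernoulli convolutions}, Amer. J. Math. \textbf{61} (1939), 974--976.

\bibitem{Es} C.-G. Ess\'een, \emph{On the Kolmogorov--Rogozin inequality for the concentration function}, Z. Wahrsch. Verw. Gebiete \textbf{5} (1966), 210--216.

\bibitem{FS} O. Friedland and S. Sodin, \emph{Bounds on the concentration function in terms of the Diophantine approximation}, C. R. Math. Acad. Sci. Paris \textbf{345} (2007), 513--518.

\bibitem{Ga} A. M. Garsia, \emph{Entropy and singularity of infinite convolutions}, Pacific J. Math. \textbf{13} (1963), 1159--1169.

\bibitem{GZ} F. G\"otze and A. Yu. Zaitsev, \emph{A new bound in the Littlewood--Offord problem}, arXiv:2112.12574.

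\bibitem{HW} P. Hartman and A. Wintner, \emph{On the infinitesimal generators of integral convolutions}, Amer. J. Math. \textbf{64} (1942), 273--298.

\bibitem{JW} B. Jessen and A. Wintner, \emph{Distribution functions and the Riemann zeta function}, Trans. Amer. Math. Soc. \textbf{38} (1935), 48--88.

\bibitem{KS} V. Knopova and R. L. Schilling, \emph{A note on the existence of transition probability densities of L\'evy processes}, Forum Math. \textbf{25} (2013), 125--149.

\bibitem{LHV} J. Liu, R. van Handel and S. Verd\'u, \emph{Second-order converses via reverse hypercontractivity}, Math. Stat. Learn. \textbf{2} (2019), 103--163.

\bibitem{MOS} E. Mossel, K. Oleszkiewicz and A. Sen, \emph{On reverse hypercontractivity}, Geom. Funct. Anal. \textbf{23} (2013), 1062--1097.

\bibitem{RaV} A. Rapaport and P. P. Varj\'u, \emph{Self-similar measures associated to a homogeneous system of three maps}, Duke Math. J. \textbf{173} (2024), 513--602.

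\bibitem{RS} O. Regev and N. Stephens-Davidowitz, \emph{A reverse Minkowski theorem}, Ann. of Math. \textbf{199} (2024), 1--49.

\bibitem{Re} J. I. Reich, \emph{When do weighted sums of independent random variables have a density---some results and examples}, Ann. Probab. \textbf{10} (1982), 787--798.

\bibitem{RV} M. Rudelson and R. Vershynin, \emph{Smallest singular value of a random rectangular matrix}, Comm. Pure Appl. Math. \textbf{62} (2009), 1707--1739.

\bibitem{Sa} A. Samorodnitsky, \emph{An upper bound on $\ell_q$ norms of noisy functions}, IEEE Trans. Inform. Theory \textbf{66} (2020), 742--748.

\bibitem{Sh1} P. Shmerkin, \emph{On the exceptional set for absolute continuity of Bernoulli convolutions}, Geom. Funct. Anal. \textbf{24} (2014), 946--958.

\bibitem{Sh2} P. Shmerkin, \emph{On Furstenberg's intersection conjecture, self-similar measures, and the $L^q$ norms of convolutions}, Ann. of Math. \textbf{189} (2019), 319--391.

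\bibitem{Va} P. P. Varj\'u, \emph{On the dimension of Bernoulli convolutions for all transcendental parameters}, Ann. of Math. \textbf{189} (2019), 1001--1011.

\end{thebibliography}

\end{document}
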